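# Slow rewiring can reverse the stability of bi-polarization on directed graphs of large degree: the limit of the emergent game

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Liu and Wu showed that an emergent game decides the stability of bi-polarization in a three-opinion model on directed graphs, provided that links change infinitely faster than opinions. They left other time scales open. We prove that their criterion does not extend to all time scales, and we locate its failure. We study the stochastic model in the large population limit, at large mean degree $L$, and call a state stable if one neutral agent cannot invade it. For breaking probabilities $K_0,K_1,K_2$ with $K_0<K_1$, the game predicts stability when $K_1(1/K_0+1/K_2)>2$. Suppose that links are selected for rewiring at rate $e^{-\alpha L}$. For $\alpha>1$ the inequality turns around: bi-polarization is stable if $(K_0+K_1)(1/K_0+1/K_2)<4$, and unstable if this quantity exceeds $4$. In particular, every triple that the game calls unstable becomes stable. Apart from two boundary cases, we find the exact exponent at which the verdict changes, or show that there is none. For $\alpha>1$, the verdicts on both triples fitted to Twitter data are reversed.

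## 1 Introduction

Whether a divided population stays divided is a basic question in opinion dynamics. A simple setting for it is the constrained voter model [2], in which conservatives $(+)$ and liberals $(-)$ exchange opinions with neutral agents $(\odot)$ but never with each other. Wang, Liu and Wu [1] placed this model on a directed graph whose links break with opinion-dependent probabilities. Under weak homophily, they found that bi-polarization is stable exactly when a game of link durations has an internal Nash equilibrium. Their analysis assumes infinitely fast rewiring, and they name arbitrary time scales as the next step. How far can the assumption be relaxed?

Earlier evidence points both ways. For two opinions on undirected graphs, pair approximations and simulations indicate that homophily acts as a coordination game at every time scale [3]. On directed graphs, however, agents with few teachers (out-neighbours) play a special role. Those with none are zealots, and they prevent consensus on static random graphs [4]. Those with few can trigger fragmentation when out-degrees are fixed [5]. Zealots have also been inserted by hand into adaptive networks [6].

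The model of [1] has two further features: i) agents can lose their last teacher and later find a new one, so rewiring itself creates temporary zealots; ii) the chance of this loss depends on the agent's opinion. The mean-field equation of [1] contains neither effect. We derive an invasion criterion for the stochastic model that contains both the game and the zealots. It holds for large mean degree $L$ and rewiring rates between $e^{-O(L)}$ and $L^{-2}$. The game term dominates while the rewiring rate is much larger than the fraction of teacherless agents. When the rate is much smaller, the zealot term dominates, and it often has the opposite sign.

Section 2 recalls the model. Section 3 gives the criterion and the critical rewiring rates. Sections 4 and 5 apply them to the simulated and fitted parameters of [1], and Section 6 concludes. Two longer proofs are in the appendices.

## 2 Co-evolutionary model

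There are $N$ agents and $\lfloor LN\rfloor$ directed links. There are no loops, and at most one link joins any two agents. A link $(i,j)$ makes $j$ a *teacher* of $i$, and $i$ a *student* of $j$. Agent $i$ holds an opinion $X_i\in\{+,\odot,-\}$.

In [1], each step is an opinion update with probability $\phi$ and a link update otherwise. We run the same chain in continuous time, with *rewiring rate*
$$s=\frac{1-\phi}{\phi L}.$$

### 2.1 Opinion dynamics

Each agent updates at rate $1$. She picks one of her teachers uniformly and copies that teacher, unless one of them holds $+$ and the other holds $-$. An agent without teachers keeps her opinion.

### 2.2 Linking dynamics

Each link $(i,j)$ is *selected* at rate $s$. It then breaks with probability $K(X_i,X_j)$. This equals $K_0$ for equal opinions, $K_1$ for a neutral and an extreme opinion, and $K_2$ for opposite opinions, where $K_0,K_1,K_2\in(0,1)$. A fair coin decides which end keeps a broken link. The other end is replaced by a uniformly chosen agent not adjacent to the keeper, as in Eqs. (4)–(5) of [1].

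When opinions are frozen, these moves are reversible for the law that gives a graph the weight $\prod_{(i,j)}1/K(X_i,X_j)$. We call it the *stationary graph law*.

**Definition 1** [1]**.** Homophily is *weak* if $K_0<K_1$, and *strong* if also $K_1<K_2$.

## 3 Teacherless agents overturn the emergent game

Put
$$m=\frac12\Big(\frac1{K_0}+\frac1{K_2}\Big),\qquad \kappa=\frac{K_0+K_1}{2}.$$
The emergent game has payoffs $1/K(\cdot,\cdot)$. Under weak homophily, it has an internal Nash equilibrium if and only if $K_1m>1$. By Theorem 1 of [1], this is also the condition for stable bi-polarization in the mean-field equation of the limit $\phi\to0$.

That equation is not available at other time scales. We therefore ask directly whether a rare neutral opinion spreads. Fix $\xi\in(0,1]$. Give $\lfloor\xi N\rfloor$ agents the opinion $+$ and the others the opinion $-$, and draw the graph from the stationary graph law. Then make one uniformly chosen agent, the *seed*, neutral. Let $Z_N$ be the number of agents who are ever neutral.

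**Definition 2.** The state $\xi$ is *stable* if $Z_N$ is bounded in probability as $N\to\infty$. It is *unstable* if there is $\rho>0$ such that $\liminf_N\Pr(Z_N\ge n)\ge\rho$ for every $n$.

Write $x_+=\xi$ and $x_-=1-\xi$. An agent's *camp* is her original extreme opinion, and the indices $a,b$ range over nonempty camps. The payoffs are
$$f_a=\sum_b\frac{x_b}{K(a,b)},\qquad \bar f=\sum_a x_af_a,\qquad f_*=\min_a f_a .$$
We also put
$$L_a=\frac{Lf_a}{\bar f},\qquad p_{ab}=\frac{x_b}{K(a,b)f_a},\qquad \pi_a=\frac{x_af_a}{\bar f},\qquad r=\frac{sL}{2\bar f},\qquad \varepsilon=e^{-Lf_*/\bar f}.$$
Here $L_a$ is the mean number of teachers in camp $a$, so a fraction $e^{-L_a}\le\varepsilon$ of that camp has none. The matrix $(p_{ab})$ is stochastic, with stationary law $\pi$.

As $N\to\infty$, the invasion becomes a branching process. An individual is an agent who has been neutral. Her type consists of her camp $a$ and her opinion path $\omega=(\omega_t)_{t\ge0}$, with time counted from the moment she first becomes neutral. There are two rules.

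**(i) Teachers.** An agent of camp $a$ starts with independent Poisson$(L_ap_{ab})$ numbers of teachers of opinion $b$. New teachers arrive at rate $r$, with opinions drawn from $x$. These teachers never change opinion. Her links are selected and broken as in Section 2.2. A broken link is, with equal probabilities, lost or redirected to a new teacher drawn from $x$.

**(ii) Students.** A parent of type $(a,\omega)$ starts with independent Poisson$(L_ap_{ab})$ numbers of students of camp $b$. New students arrive at rate $r$, with camps drawn from $x$. From the time she is attached, each student updates at rate $1$ and has further teachers according to (i). Her link to the parent is selected and broken as in Section 2.2. With probability $1/2$ she keeps the broken link and gets a new teacher drawn from $x$. Otherwise she loses it, and the parent gets a new student drawn from $x$.

The students who become neutral are the parent's *children*. Given their types, children produce their families independently. The seed has a camp drawn from $x$ and teachers given by (i).

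**Lemma 1.** *The state $\xi$ is stable if this branching process is almost surely finite. Otherwise it is unstable.*

The proof is in Appendix A. Now define
$$\gamma=\frac s2\Big(\frac1{\bar f}-K_1\Big)+\sum_b\pi_b\,e^{-L_b}\,(\kappa f_b-1).\tag{1}$$
Let $T_n$ be the total time that the members of generation $n$ spend neutral.

**Lemma 2.** *Fix $K_0,K_1,K_2$, $\xi\in(0,1]$ and $C_0,\theta>0$. For all sufficiently large $L$ and all $s\in[e^{-C_0L},L^{-2}]$:*

*(a) if $\gamma\le-\theta(s+\varepsilon)$, then $\sum_n\mathbb E\,T_n<\infty$;*

*(b) if $\gamma\ge\theta(s+\varepsilon)$, then $\mathbb E[T_n\mid a,\omega]\to\infty$ for every type $(a,\omega)$ of the ancestor.*

The proof is in Appendix B.

**Remark 1.** The two terms of (1) have simple interpretations. The first is negative when a neutral agent's payoff $1/K_1$ is below the mean payoff $\bar f$.

The second comes from students whose only teacher is the neutral parent. Such a student agrees with the parent just after copying, and disagrees once the parent has reverted. A selection therefore breaks her link with average probability $\kappa$, compared with $1/f_b$ for an ordinary link of her camp. If she loses the link, she stays neutral for a time of about $1/r$. The chance of the loss is proportional to $s$ and its duration to $1/s$, so this term does not vanish with $s$.

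**Lemma 3.** *In case (a) of Lemma 2, the branching process is almost surely finite. In case (b), it is infinite with positive probability.*

**Proof.** An agent who becomes neutral stays so at least until her next update. The mean size of generation $n$ is thus at most $\mathbb E\,T_n$, which settles (a).

For (b), call a child *isolated* if, just after she first becomes neutral, the next event involving her is the loss of her link to the parent, and this leaves her with no teacher and no student. From then on, her path and her descendants have a fixed law and are independent of the rest of the process.

At any time, the mean number of attached students who have no other teacher and have not yet updated is bounded below. To see this, use the initial students up to time $1$, and afterwards those who arrived in the last unit of time. Each of them copies the parent at rate $1$. If the parent is neutral, the student is then isolated with probability bounded below. Hence the mean number of isolated children is at least a constant times the parent's neutral time. The constant depends on the parameters but not on the parent's type.

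An isolated agent has a child with positive probability. By (b) and Fatou's lemma, the mean neutral time of her $n$th generation tends to infinity. So for some $n$, that generation contains on average more than one isolated agent. These agents start independent copies of the same process, which gives a supercritical Galton–Watson process. The seed has an isolated child with positive probability. $\square$

**Theorem 1.** *Fix $K_0,K_1,K_2\in(0,1)$, $\xi\in(0,1]$ and $C_0,\theta>0$. For all sufficiently large $L$ and all $s\in[e^{-C_0L},L^{-2}]$, the state $\xi$ is stable if $\gamma\le-\theta(s+\varepsilon)$, and unstable if $\gamma\ge\theta(s+\varepsilon)$.*

Theorem 1 is the combination of Lemmas 1–3. As in [1], we next consider all bi-polarized states together.

**Definition 3.** Let $s=e^{-\alpha L}$ with $\alpha>0$ fixed. Bi-polarization is *stable at exponent $\alpha$* if each $\xi\in(0,1)$ is stable for all $L\ge L_0(\xi)$. It is *unstable at exponent $\alpha$* if some $\xi\in(0,1)$ is unstable for all sufficiently large $L$.

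**Theorem 2.** *At every exponent $\alpha>1$, bi-polarization is stable if $\kappa m<1$ and unstable if $\kappa m>1$. Under weak homophily, the following also hold.*

*(a) If $K_1m<1$, it is unstable for $\alpha<1$ and stable for $\alpha>1$.*

*(b) If $\kappa m<1<K_1m$, it is stable for every $\alpha>0$.*

*(c) If $\kappa m>1$, it is stable for $\alpha<\alpha_*$ and unstable for $\alpha>\alpha_*$, where*
$$\alpha_*=\inf\{f_*/\bar f:\ 0<\xi<1,\ \kappa f_*\ge1\}\in(0,1].$$

**Proof.** Fix $\xi$, and let $\pi_*>0$ be the $\pi$-mass of the camps with $f_a=f_*$. As $L\to\infty$,
$$\gamma=\frac s2\Big(\frac1{\bar f}-K_1\Big)+\varepsilon\,\pi_*(\kappa f_*-1)+o(\varepsilon).\tag{2}$$
If $\alpha<f_*/\bar f$, then $\varepsilon=o(s)$. If $\alpha>f_*/\bar f$, then $s=o(\varepsilon)$. By Theorem 1, the coefficient of the larger scale decides stability whenever it is nonzero. If both coefficients are negative, the state is stable at every exponent.

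We have $f_++f_-=2m$. Thus $f_*\le m$ and $f_*\le\bar f$, with equality in both at $\xi=1/2$. This proves the statement for $\alpha>1$. Under weak homophily $\kappa<K_1$, and (a) follows by taking $\xi=1/2$ when $\alpha<1$.

Next,
$$\bar f=(1-2\xi)^2\frac1{K_0}+4\xi(1-\xi)\,m$$
is a convex combination of $1/K_0$ and $m$. In cases (b) and (c), both exceed $1/K_1$, so the first coefficient in (2) is negative for all $\xi$. In case (b), the second is negative as well.

In case (c), let $\alpha<\alpha_*$. Every $\xi$ satisfies $\kappa f_*<1$ or $f_*/\bar f>\alpha$, and is therefore stable. If $\alpha>\alpha_*$, choose $\xi$ with $\kappa f_*\ge1$ and $f_*/\bar f<\alpha$. The function $f_*$ is concave in $\xi$, and $\kappa f_*>1$ at $1/2$. Moving $\xi$ slightly towards $1/2$, if necessary, gives $\kappa f_*>1$ and keeps $f_*/\bar f<\alpha$. This state is unstable. $\square$

**Remark 2.** For small $\alpha$, all three cases agree with [1]. The reversal is therefore caused by the time scale and not by the change of definition. It also has a game form. Assume weak homophily and $\kappa m\ne1$, and replace $K_1$ by $\kappa$ in the emergent game. For $\alpha>1$, the new game has an internal Nash equilibrium exactly when bi-polarization is *unstable*.

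Lemma 6 of [1] states that weak homophily makes neutral consensus stable under fast rewiring. This also fails, at a threshold that is sharp up to a factor $1+o(1)$.

**Corollary 1.** *Assume weak homophily, fix $\lambda>0$, and let $sK_0=\lambda e^{-L}$. For all sufficiently large $L$, neutral consensus is stable against one extreme agent if $\lambda>1$, and unstable if $\lambda<1$.*

**Proof.** Only two adjacent opinions occur, and the model is symmetric under their exchange. So we may apply Theorem 1 with $\xi=1$, where
$$\gamma=\frac{K_1-K_0}{2K_0}\big(e^{-L}-sK_0\big).\qquad\square$$

## 4 Examples

Put $m'=(1/K_0-1/K_2)/2$. If $K_0<K_2$, then
$$f_*=m-m'|1-2\xi|,\qquad \bar f=m+m'(1-2\xi)^2 .$$
The ratio $f_*/\bar f$ decreases with $|1-2\xi|$. Under strong homophily $1/K_2<1/\kappa$, so the infimum in case (c) is attained where $f_*=1/\kappa$. Hence
$$\alpha_*=\Big(\kappa m+\frac{(\kappa m-1)^2}{\kappa m'}\Big)^{-1}.\tag{3}$$
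This tends to $0$ as $K_0\to0$ with $K_1,K_2$ fixed. Thus, for every $\alpha>0$, some strongly homophilous triple violates the game criterion at exponent $\alpha$.

Figure 3 of [1] uses three triples. Each receives the opposite verdict for $\alpha>1$.

| $(K_0,K_1,K_2)$ | $K_1m$ | $\kappa m$ | Verdict of [1] | Verdict for $\alpha>1$ |
|---|---|---|---|---|
| $(0.2,0.6,0.3)$ | $2.50$ | $1.67$ | stable | unstable |
| $(0.2,0.3,0.6)$ | $1$ | $0.83$ | unstable | stable |
| $(0.2,0.3,0.9)$ | $0.92$ | $0.76$ | unstable | stable |

## 5 Empirical implications

In [1], the breaking probabilities are fitted to stationary link fractions. This determines them up to a common factor, which does not affect the game. It does affect stability.

**Corollary 2.** *Assume weak homophily, and either $K_1m<1$ or $\kappa m>1$. Fix any $\phi\in(0,1)$. For all sufficiently large $L$, there are two triples proportional to $(K_0,K_1,K_2)$ such that $\xi=1/2$ is stable for one and unstable for the other. The two triples have the same stationary graph law for every assignment of opinions.*

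**Proof.** The continuous-time process depends on $s$ and the $K_j$ only through the products $sK_j$. Multiplying the triple by $e^{-\alpha L}\phi L/(1-\phi)$, which is less than $1$ for large $L$, is therefore the same as taking $s=e^{-\alpha L}$. Apply (2) at $\xi=1/2$ with $\alpha=1/2$ and with $\alpha=2$. The common factor cancels from the stationary graph law. $\square$

Both fits in [1] satisfy these assumptions.

- For the 2016 U.S. election, the fitted ratios are $0.52:6.37:25.61$, and the game predicts stability. Here $\kappa m\approx3.38$. By (3), bi-polarization is unstable for $\alpha>\alpha_*\approx0.195$.
- For the Italian vaccination debate, the ratios are $0.55:0.98:25.03$, and the game predicts instability. Here $K_1m\approx0.91$, so bi-polarization is stable for $\alpha>1$.

We do not claim that either debate took place in the slow regime. The point is that, within the model, the fitted ratios alone do not determine the verdict.

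## 6 Conclusions

Relative to [1], this paper adds three things at large degree: i) an invasion criterion proved for the stochastic model, with no moment closure; ii) the exponents at which the game criterion fails, and the reversed criterion that replaces it; iii) a proof that the stationary graph law need not determine stability. Corollary 1 also shows that the robustness to time scales reported for undirected graphs [3] does not carry over to this directed model.

Branching descriptions of a rare opinion have been used as approximations for adaptive voter models [5, 7]. Rigorous phase transitions are known for a two-opinion model on dense undirected graphs [8]. Our tools are the many-to-one formula [9], together with the Poisson equation and drift inequalities for Markov chains [10]. The main difficulty is that $\gamma$ can be exponentially small in $L$, while the correlations caused by repeated copying have order $1/L$.

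The results have limitations. The required size of $L$ is not explicit and may depend on $\xi$, so we make no claim about the value $L=4$ simulated in [1]. Instability means that the invasion exceeds every fixed size with probability bounded below. We do not determine the state that the population reaches afterwards.

## A Proof of Lemma 1

Fix $L$, $s$ and a time horizon $t_0$.

**Step 1: independent links.** Consider first the *free model*, in which loops and multiple links are allowed. The initial links are independent, with $\Pr((i,j))\propto1/K(X_i,X_j)$. Each selection carries a uniform variable that decides breakage, a fair coin, and a proposal for the new end that is uniform on all agents.

Without the seed, the links are independent stationary Markov chains. Each touches a given agent during $[0,t_0]$ with probability $O(1/N)$. Asymptotically, links from camp $a$ to camp $b$ form a fraction $x_ax_b/(K(a,b)\bar f)$ of all links, and they break at total rate $sLNx_ax_b/\bar f$.

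Poisson approximation now describes the links of a given agent of camp $a$. She has independent Poisson$(L_ap_{ab})$ numbers of teachers and of students in camp $b$. She is chosen as a new student at rate $r$ and as a new teacher at rate $r$, and the camp of the other end has law $x$. In the limit, her teacher process and her student process are stationary and independent.

**Step 2: exploration.** Add the seed. Expose an agent when she first becomes neutral, or first is a student of an agent who has been neutral. From then on, reveal the links that touch her. An unrevealed link moves as it would without the seed, because its ends have kept their opinions.

Stop once $\ell$ agents and links have been revealed. Until then, conditioning on the revealed information changes the laws in Step 1 by $o(1)$ in total variation. The probability of meeting any agent by two different routes is also $o(1)$. So the stopped exploration can be coupled with rules (i) and (ii), with probability tending to one.

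In the branching process, the mean number of students attached to a parent is bounded by a constant $C$, uniformly in time and type (see Section B.2). Each copies at rate at most $1$. The mean number of generation-$j$ agents born by time $t_0$ is thus at most $(Ct_0)^j/j!$. The process does not explode, and we may let $\ell\to\infty$ after $N\to\infty$.

**Step 3: restoring the constraints.** The true initial law is the free law conditioned on having no loop and no two links on one pair of agents. By the method of moments, the number of these defects is asymptotically Poisson with finite mean. The limit is the same given an exploration of size at most $\ell$. So the conditioning event has probability bounded below and is asymptotically independent of the exploration.

For the dynamics, give each selection a second proposal, to be used if the first is forbidden. The *list* of a link consists of its initial ends and all its proposals up to time $t_0$. Call the link *exceptional* if its list has a repetition or shares two agents with another list. Only exceptional links can meet a forbidden proposal, and their mean number is $O(1)$.

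With probability tending to one, every list has at most $\log N$ entries, every agent is on at most $\log N$ lists, and no selection has both proposals forbidden. Declare two agents adjacent if they share a list. Only $o(N)$ agents are then within distance $\ell$ of the list of an exceptional link. The seed is uniform and independent of the lists, so with probability tending to one the stopped exploration meets no exceptional link. The coupling therefore holds for the true model.

**Step 4: removing the horizon.** Letting $t_0\to\infty$ shows that $\liminf_N\Pr(Z_N\ge n)$ is at least the probability that the branching process is infinite.

Suppose that it is almost surely finite. Every agent eventually updates while she has a teacher. By induction on generations, each individual has a last neutral time. So for large $t_0$, no neutral agent remains at time $t_0$ with probability close to one. Opinions in the finite system are frozen from then on, and $Z_N$ is bounded in probability. $\square$

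## B Proof of Lemma 2

Constants $c,C>0$ depend only on $K_0,K_1,K_2,\xi,C_0$. All $o(\cdot)$ terms refer to $L\to\infty$, uniformly in $s$ and in the states defined below. Put
$$\delta=s+\varepsilon,\qquad \tau=L^{1/4},\qquad q(t)=\min\{1,\ st+\delta\sqrt L\}.$$
For large $L$ we have $\delta\le2L^{-2}$, $csL\le r\le C/L$ and $\log(1/r)\le CL$.

### B.1 A kernel for neutral time

A *state* is a triple $z=(a,\omega,t)$ with $\omega_t=\odot$. Write $y=\int_0^t\mathbf 1\{\omega_v=\odot\}\,dv$. The state is *young* if $t\le\tau$ and $\omega\equiv\odot$ on $[0,t]$. Otherwise it is *old*.

Generate the family of $(a,\omega)$ up to time $t$. Consider a student attached at time $t$, of camp $b$, with $d$ teachers including the parent. Give her the weight $L_b/(L_ad)$, make her copy the parent at time $t$, and let her evolve further. Denote by $\langle\cdot\rangle$ the expected weighted sum over all attached students. For such a student:

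- $I$ indicates that she was neutral at some time before $t$, and $Y$ is her neutral time before $t$;
- $U$ is the time until her next update, which is exponential with mean $1$ and independent of the past;
- $H\ge U$ is the time until her next update at which she has a teacher;
- $z_h$ is her own state at the parent's time $t+h$, for $0\le h<H$.

Define
$$QF(z)=\Big\langle\int_0^HF(z_h)\,dh\Big\rangle .$$
An attached student copies the parent at rate $1/d$. The intervals $[t,t+H)$ that follow her copies of the neutral parent partition her neutral time. Summing over these copies and iterating gives
$$\mathbb E\Big[\sum_{(b,\omega')\text{ in generation }n}L_b\int\mathbf 1\{\omega'_t=\odot\}\,dt\ \Big|\ a,\omega\Big]
=L_a\int\mathbf 1\{\omega_t=\odot\}\,Q^n1(a,\omega,t)\,dt.\tag{B1}$$
Since $c\le L_b/L_a\le C$, it suffices to study $Q^n1$.

### B.2 Bounds for all states

Let $K_{\min}=\min_jK_j$. The number of attached students increases at rate $r$, and decreases at rate at least $sK_{\min}/2$ per student. Its mean is therefore at most $CL$. *Late* students, those attached at a time $u>0$, arrive with mean intensity
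$$\beta(u)=r+\frac s2\,\mathbb E\sum_{\text{attached }i}K(X_i(u),\omega_u)\le CsL.\tag{B2}$$

Fix a student of camp $b$ attached at time $u\ge0$, and set her link to the parent aside. Let $D_v$ be the number of her other links at time $v\ge u$. Let $D_v^+$ count her initial other links and all rate-$r$ arrivals up to time $v$. Let $D^-_v$ count those among them that have not been selected. Then $D_v^-\le D_v\le D_v^+$, and the two bounds do not depend on opinions.

The variables $D_v^-$ and $D_v^+-D_v^-$ are independent and Poisson. The first has mean $L_be^{-s(v-u)}+(r/s)(1-e^{-s(v-u)})$. Hence
$$\mathbb ED_v^-\ge\max\{cL,\ L_b-CsLv\},\qquad \mathbb ED_v^+\le L_b+CsLv.\tag{B3}$$
A Poisson variable $D$ with mean $\mu\ge cL$ satisfies $\mathbb E(1+D)^{-j}\le CL^{-j}$ for $j=1,2,3$. Also $\mathbb E(1+D)^{-1}=(1-e^{-\mu})/\mu$, which is decreasing in $\mu$ with slope at most $\mu^{-2}$ in absolute value.

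Give each update a uniform mark, so that an attached student picks the parent when the mark is at most $1/(1+D_v)$. Call an update *risky* if its mark is at most $1/(1+D_v^-)$. At an update that is not risky, she has a teacher and does not pick the parent. Let $\mathcal G$ be generated by $U$, her initial links, her arrivals, and all link selections with their attached variables.

**Claim 1.** *Let $\eta(t)=\min\{e^{-cL},\varepsilon e^{CsLt}\}$. For every state, every $h\ge0$ and every $\sigma\in[0,1]$,*
$$\langle1\rangle\le C,\qquad|\langle1\rangle-1|\le C(\varepsilon+st),\qquad\langle I+Y\rangle\le Cy/L,\tag{B4}$$
$$\big\langle(Y+\sqrt L)^\sigma\,\mathbf 1\{U\le h<H\}\big\rangle\le C(y+\sqrt L)^\sigma\,\eta(t)\,re^{-rh/2}.\tag{B5}$$

*Proof.* Let $J$ indicate that the link to the parent has had no selection in $[u,t]$ with uniform variable below $K_{\min}$. A student attached at time $t$ has $J=1$. The variable $J$ is $\mathcal G$-measurable, and it is independent of $D^\pm$, of $U$ and of later selections. By (B2), the expected sum of $J$ over students with $u\le t$ is at most $CL$. A student's weight is at most $CJ/(1+D_t^-)$, so $\langle1\rangle\le C$.

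For a student attached at time $t$, $I$ is at most the number of risky updates at times $v<t$ with $\omega_v=\odot$. Also, $Y$ is at most the total length of the inter-update intervals that follow these updates, cut off at $t$. Given $\mathcal G$, each of these two bounds has mean at most
$$\int_u^t\frac{\mathbf 1\{\omega_v=\odot\}}{1+D_v^-}\,dv\le y.\tag{B6}$$
By Cauchy–Schwarz, $\mathbb E[(1+D_t^-)^{-1}(1+D_v^-)^{-1}]\le CL^{-2}$. This gives the third bound in (B4).

For the second bound we may assume $st\le1$. Late students contribute $O(st)$ to $\langle1\rangle$. So do initial students whose link to the parent has been selected. An initial student has no such selection with probability $e^{-st}$. In that case (B3) gives
$$\mathbb E[1/d]=\frac{1-e^{-L_b}}{L_b}+O(st/L).\tag{B7}$$
Multiplying by $L_ap_{ab}\cdot L_b/L_a$ and summing over $b$ proves the bound.

We have $H>U$ exactly when the student has no teacher at time $t+U$. This requires the event
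$$\mathcal E=\{\text{the link to the parent is selected in }(t,t+U],\ \ D^-_{t+U}=0\}\in\mathcal G .$$
By (B3), $\Pr(\mathcal E\mid U)\le sU\eta(t)e^{CsLU}$.

A teacherless agent waits an exponential time of rate $r$ for a new link. With probability $1/(1+s)$, she updates before that link is selected. If not, we wait for the next arrival and try again. Thus $H-U$ is at least the first waiting time, and at most the length of a geometric number of attempts. An attempt lasts the sum of two independent exponential times with rates $r$ and $1+s$. On $\{H>U\}$, given the past up to time $t+U$, it follows that
$$\mathbb E(H-U)=\frac{1+O(1/L)}r,\qquad \mathbb E\,e^{r(H-U)/2}\le\sum_{j\ge1}s^{j-1}3^j\le4.\tag{B8}$$
Now use Markov's inequality, then (B6) and Jensen's inequality given $\mathcal G$. The left side of (B5) is at most
$$CL\,(y+\sqrt L)^\sigma\,\eta(t)\,e^{-rh/2}\ \mathbb E\big[sUe^{CsLU+rU/2}\big].$$
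The last expectation is $O(s)$, and $sL\le Cr$. $\square$

Write $q=q(t)$. If $q\le1/L$, then $\eta(t)\le C\varepsilon\le Cq/\sqrt L$. If $q>1/L$, we use $\eta(t)\le e^{-cL}$. In both cases
$$\eta(t)\,e^{o(Lq)}=o(q).\tag{B9}$$
Since $Q1=\langle1\rangle+\langle H-U\rangle$, Claim 1 gives
$$|Q1-1|\le Cq\quad\text{at every state.}\tag{B10}$$

### B.3 Expansion at young states

Define
$$k(z)=\int_0^\infty e^{-h}K(\odot,\omega_{t+h})\,dh,\qquad
g(z)=\frac{st}2\Big(\frac1{f_a}-K_1\Big)+\sum_bp_{ab}e^{-L_b}\big(k(z)f_b-1\big).$$
Let $\mathbf 1_b$ indicate the young states of camp $b$. We also regard the time coordinate $t$ as a function of the state.

**Claim 2.** *At every young state,*
$$Q1=1+g+o(\delta),\tag{B11}$$
$$Q\mathbf 1_b=p_{ab}+o(1),\qquad Q(t\mathbf 1_b)=p_{ab}+o(1),\qquad Q(k\mathbf 1_b)=\kappa p_{ab}+o(1).\tag{B12}$$

*Proof.* We compute the three contributions to $Q1$, and then the law of the next state.

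*Initial students.* Compare an initial student with a frozen copy, who keeps opinion $b$ and uses the same link variables. The frozen copy is attached at time $t$ with probability $e^{-sK_1t}$. Independently, she has Poisson$(L_b)$ other teachers, because rule (i) is stationary at a constant opinion. The frozen copies therefore have total weight
$$e^{-sK_1t}\Big(1-\sum_bp_{ab}e^{-L_b}\Big).$$

Let $D^\circ$ count the initial other links not selected by time $t$, and put $\Delta=D_t^+-D^\circ$. These are independent Poisson variables, with means at least $cL$ and at most $CsLt$ respectively. The student and her copy agree unless a risky update occurs before $t$. Given $\mathcal G$, this has probability at most $t/(1+D^\circ)$. Their values of $\mathbf 1\{\text{attached}\}/d$ always differ by at most
$$\frac{\mathbf 1\{\text{the link to the parent is selected by }t\}}{1+D^\circ}+\frac{\Delta}{(1+D^\circ)^2}.$$
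The expected error is thus at most $Cst^2/L^2$ per student. In total it is at most $Cs\tau^2/L=o(s)$.

*Late students.* At a time $u\le t$, the mean number of attached students is $L_a+O(sL\tau)$. By (B6), on average $O(\tau)$ of them have been neutral. The others have breaking probability $K_1$. Since $r=sL_a/(2f_a)$, Eq. (B2) gives
$$\beta(u)=\frac{sL_a}2\Big(\frac1{f_a}+K_1\Big)+O(s\tau).$$
As in (B7), a late student has mean weight $(1+O(s\tau+\varepsilon))/L_a$. Late students therefore contribute $\frac{st}2(1/f_a+K_1)+o(s)$. Altogether,
$$\langle1\rangle=1+\frac{st}2\Big(\frac1{f_a}-K_1\Big)-\sum_bp_{ab}e^{-L_b}+o(\delta).\tag{B13}$$

*Teacherless students.* Consider an initial student with $D^+_{t+U}=0$, whose link to the parent is selected exactly once in $[0,t+U]$, at a time $t+h>t$. She has $d=1$, and she loses the link with probability $K(\odot,\omega_{t+h})/2$. This case contributes to $\langle\mathbf 1\{H>U\}\rangle$ the amount
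$$\sum_bp_{ab}L_be^{-L_b}\,\mathbb E\Big[e^{-(r+s)(t+U)}\int_0^U\frac s2K(\odot,\omega_{t+h})\,dh\Big]
=r\,k(z)\sum_bp_{ab}f_be^{-L_b}+o(r\varepsilon),$$
where we used $sL_b/2=rf_b$.

The rest of $\mathcal E$ requires a late student, a second selection of the link, or $D^+_{t+U}>D^-_{t+U}$. By (B2), (B3) and independence, each of these adds a factor $O(sL(\tau+U))$ to the estimate for $\mathcal E$. Their total weight is $O(r\varepsilon\, sL\tau)=o(r\varepsilon)$. By (B8),
$$\langle H-U\rangle=k(z)\sum_bp_{ab}f_be^{-L_b}+o(\varepsilon).$$
Adding (B13) proves (B11).

*The next state.* The three functions in (B12) are bounded by $\tau$. The part of $Q$ with $h\ge U$ has mass $O(\varepsilon)$, and the part with $h<U$ and $I=1$ has mass $O(\tau/L)$. Both can be discarded. If $I=0$, then $z_h$ has time coordinate $h$, and it is young exactly when $h\le\tau$. By (B7), camp $b$ has weight $p_{ab}+o(1)$. The first two formulas follow, since $\int_0^\tau e^{-h}dh$ and $\int_0^\tau he^{-h}dh$ tend to $1$.

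Unless a risky update occurs in $[t+U,t+U+\tau]$, the student holds an extreme opinion throughout that interval. By the Cauchy–Schwarz bound above, the exception has weight $O(\tau/L)$. After integration over $h\le\tau$ it has mass $O(\tau^2/L)=o(1)$. Outside it,
$$k(z_h)=K_0+(K_1-K_0)e^{-(U-h)}+O(e^{-\tau}).$$
Given $U>h$, the mean of $e^{-(U-h)}$ is $1/2$. This proves the third formula. $\square$

Let $\bar g_b$ be the value of $g$ when $(a,t,k)$ is replaced by $(b,1,\kappa)$. Since $\pi$ is stationary for $p$, we have $\sum_b\pi_b\bar g_b=\gamma$. The matrix $p$ is fixed and positive. So $\psi=\sum_{j\ge1}p^j(\bar g-\gamma)$ converges, is $O(\delta)$, and satisfies $\psi=p(\bar g+\psi)-\gamma$.

Put $\chi(z)=g(z)+\psi_a$ at young states and $\chi=0$ at old states. Then $|\chi|\le C\delta\tau$. The function $g$ is affine in $(t,k)$, with coefficients $O(\delta)$. Hence (B12) gives $Q\chi=\psi_a+\gamma+o(\delta)$ at young states. Using (B11) there, and (B10) at old states, we find a constant $C_1$ such that
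$$\big|Q(1+\chi)-(1+\chi)-\gamma\big|\le C_1\,q\,\mathbf 1\{\text{old}\}+o(\delta).\tag{B14}$$

### B.4 Control of old states

The error in (B14) can be much larger than $\gamma$ at old states. The next claim compensates for it.

**Claim 3.** *There is a function $\Phi$ that vanishes at young states and satisfies $0\le\Phi\le t+\sqrt L$ and*
$$Q\Phi\le\Phi-C_1\,q\,\mathbf 1\{\text{old}\}+o(\delta).\tag{B15}$$

*Proof.* Let $\Lambda$ be a large constant, chosen below. The $o(\cdot)$ and $O(\cdot)$ terms may depend on $\Lambda$, but $C$ does not. Put $\sigma(t)=\Lambda q(t)/\log L$, which is at most $1$ for large $L$. Define $W=(y+\sqrt L)^{\sigma(t)}$ at old states and $W=1$ at young states, and let $\Phi=W-1$.

Fix $z$ and write $\sigma=\sigma(t)$. For a student, put $S=Y+\sqrt L$ if $I=1$, and $S=1$ if $I=0$. Then
$$W(z_h)\le S^\sigma R(h),\qquad R(h)=(t+\sqrt L)^{\sigma(t+h)-\sigma(t)}\,(1+h)^{2\sigma(t+h)}.\tag{B16}$$
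Indeed, $z_h$ has time coordinate at most $t+h$ and neutral time $Y+h$. If $I=1$, use $S+h\le S(1+h)$ and $S\le t+\sqrt L$. If $I=0$, then either $z_h$ is young, or $h>\tau$ and $h+\sqrt L\le(1+h)^2$.

We next show that
$$\log R(h)\le\min\big\{h/2,\ \ o(q)(1+h)^2,\ \ o(1)(Lq+rh)\big\}.\tag{B17}$$
The first factor of $R$ equals $1$ if $q=1$. Otherwise $t\le1/s$, and its logarithm is at most $\zeta h$, where $\zeta=\Lambda s\log(t+\sqrt L)/\log L$. We have $\zeta=o(r)$, because $\log(t+\sqrt L)\le CL$. We also have $\zeta\le\Lambda s(1+t/\sqrt L)\le2\Lambda q/\sqrt L$.

The second factor has logarithm $(2\Lambda/\log L)\,q(t+h)\log(1+h)$. The bounds $\log(1+h)\le h$ and $q(t+h)\le\min\{1,q(1+h)\}$ give the first two parts of (B17). The third follows from
$$q(t+h)\log(1+h)\le\big(q+\min\{1,sh\}\big)(CL+rh)\le C(Lq+rh).$$

Using $R-1\le R\log R$ and (B9), we deduce that
$$\int_0^\infty e^{-h}R(h)\,dh\le1+o(q),\qquad \eta(t)\int_0^\infty re^{-rh/2}R(h)\,dh=o(q).$$

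*Old states.* Split the integral that defines $QW$ at $h=U$. By (B16) and (B5),
$$QW\le(1+o(q))\langle S^\sigma\rangle+o(q)W.$$
By (B4), $\langle S\rangle\le C(1+y/\sqrt L)=CL^{-1/2}(y+\sqrt L)$. Hölder's inequality gives
$$\langle S^\sigma\rangle\le\langle1\rangle^{1-\sigma}\langle S\rangle^\sigma\le e^{Cq}(CL^{-1/2})^\sigma W\le e^{Cq-\Lambda q/3}\,W.$$
Thus $QW\le e^{-\Lambda q/4}W$ if $\Lambda$ is large and $L$ is large in terms of $\Lambda$. Since $W\ge e^{\Lambda q/2}$, Eq. (B10) yields
$$Q\Phi-\Phi\le-W(1-e^{-\Lambda q/4})+Cq\le-\Lambda q/4+Cq.$$
We fix $\Lambda$ so large that this is at most $-C_1q$.

*Young states.* Now $q\le2\delta\sqrt L$ and $S\le L$. So $\Phi(z_h)\le e^{\Lambda q}R(h)-1$. Moreover, $\Phi(z_h)=0$ unless $I=1$ or $h>\tau$.

By (B17), $e^{\Lambda q}R(h)-1=O(q)(1+h)^2e^{h/2}$. By (B4), the range $h<U$ therefore contributes $O(q)(\tau/L+e^{-\tau/4})=o(\delta)$ to $Q\Phi$. Since $Lq=o(1)$, Eqs. (B5) and (B17) show that the range $h\ge U$ contributes at most
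$$C\varepsilon\int_0^\infty re^{-rh/2}\big(e^{o(1)(1+rh)}-1\big)\,dh=o(\varepsilon).\qquad\square$$

### B.5 End of the proof

Suppose that $\gamma\le-\theta\delta$, and put $V=1+\chi+\Phi>0$. By (B14) and (B15), $QV\le V-\theta\delta/2$ for large $L$. Iterating gives
$$\sum_{n\ge0}Q^n1\le\frac{2V}{\theta\delta}\le\frac{2(2+t+\sqrt L)}{\theta\delta}.$$
The seed is neutral during a single interval. Its length has an exponential tail, by the argument for (B8). Hence (B1) gives $\sum_n\mathbb E\,T_n<\infty$, which is (a).

Suppose that $\gamma\ge\theta\delta$, and put $V=\max\{0,1+\chi-\Phi\}$. For large $L$, we have $V\le2$ everywhere and $V\ge1/2$ at young states. Wherever $V>0$, Eqs. (B14) and (B15) give
$$QV\ge Q(1+\chi-\Phi)\ge V+\theta\delta/2\ge(1+\theta\delta/4)V.$$
The resulting inequality $QV\ge(1+\theta\delta/4)V$ also holds where $V=0$. So $Q^n1\ge\frac14(1+\theta\delta/4)^n$ at young states. Every path starts with a neutral interval of positive length, and therefore (B1) gives (b). $\square$
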